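# Sharp Evaluation Error for the Defense of Parallel Queues against Unknown Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender of shortest-queue routing has to estimate the cost of its strategy from observed traffic, without knowing the attacker's strategy. Zhan and Jin gave an error bound for this task with linear value function approximation. In this paper, we determine the optimal order of the error. Let $m$ be the number of servers, $L$ the buffer size, $\lambda$ the arrival rate, and $H=1/(1-\gamma)$ the effective horizon. When the action costs are at most $L$, we give an estimator whose squared error after $n$ transitions exceeds the squared projection error by at most
$$\frac{mL^2H^2\,\big(H\min\{m,H\}^2+m\big)}{\lambda^2 n},$$
up to logarithmic factors. The bound needs no mixing, conditioning, or concentration assumption, and it allows both players to learn. For $m\gg H$ it is smaller than the usual cubic-horizon rate. For large buffers we prove a matching lower bound within the same queuing model, with the same features and with stationary strategies. If attacks can only target the longest queue, the upper bound improves by a further factor of $m^2$ under stable load.

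## I. Introduction

Transportation, manufacturing, and communication systems often route jobs by feedback on queue lengths. An attacker who corrupts this feedback can create congestion, and protecting every decision is expensive. Xie et al. [2] modeled this trade-off as a zero-sum Markov game on parallel queues. Zhan and Jin [1] considered a defender who does not know the attacker's strategy and fits $d=m+2$ features to a sample of size $n$. Their main result states that, with probability $1-\delta$,
$$
\|Q-\hat Q\|_\sigma\le\frac{\|Q-\hat\Pi Q\|_\sigma}{\sqrt{1-\gamma^2}}
+\frac{\gamma L^2(mL+c_b)H^3}{\lambda}\sqrt{\frac{2d\log(2/\delta)}{n\nu_{\min}}}+e_{sa}. \tag{1}
$$
Here $\|\cdot\|_\sigma$ is the empirical norm, $\hat\Pi$ is the projection onto the features, and $\nu_{\min}\le1$ is the smallest eigenvalue of the empirical Gram matrix. The term $e_{sa}$ rests on a concentration assumption. It contains the projection of a constant vector and does not vanish as $n\to\infty$. A later paper [3] studied almost sure convergence of a minimax-Q algorithm for this game, but its theorem gives no rate. The attainable accuracy has thus remained open.

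Policy evaluation on general Markov chains is well studied. Lazaric et al. [4] proved the empirical-norm bound on which (1) is modeled; it has the same amplified projection error and depends polynomially on $1/\nu_{\min}$. Tagorti and Scherrer [5], Mou et al. [6], and Duan and Wainwright [7] analyzed multi-step methods under mixing assumptions. In that literature, full returns are known to remove the amplification. Amortila et al. [8] obtained scale-invariant bounds for independent samples and realizable values. Forster and Warmuth [9] proved logarithmic regret for predicting discounted returns. The cubic horizon dependence of general decision processes [10] suggests the benchmark $dH^3r_{\max}^2/n$ for the excess squared error, which here is of order $m^3L^2H^3/(\lambda^2n)$. However, these results do not use the queuing dynamics, and their hard instances are not queuing games.

In this paper, we estimate the two traffic rates and then regress discounted returns on the features. The regression step is classical [11]. The gain comes from the dynamics: one transition moves one job, so a return fluctuates much less than its magnitude suggests. For the lower bound, we construct a stationary attacker that stores a slowly diffusing phase in its long queues and uses the phase to drive the number of busy servers.

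Our main contributions include:

1. An error bound with coefficient one on the projection error, valid for every $n$, for history-dependent players, and for finite or infinite buffers (Theorem 1);
2. A lower bound showing that, for large buffers, its dependence on $m$, $L$, $\gamma$, and $n$ is optimal up to logarithms (Theorem 2);
3. A separation by a factor of $m^2$ between attackers who choose the target server and those who target the longest queue (Corollary 1).

Section II sets up the model. Section III presents the estimator and proves the upper bound. Section IV proves the lower bound and discusses the results. Section V concludes.

## II. Model formulation

We recall the model of [1] and extend it to players with memory. We write $p\wedge q=\min\{p,q\}$. The letter $C$ denotes an absolute constant, and $\lesssim$, $\gtrsim$ hide absolute constants.

### A. System and player models

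Jobs arrive in a Poisson stream of rate $\lambda$ at $m$ exponential servers of rate $\mu$. Each server holds at most $L\in\{1,2,\dots,\infty\}$ jobs, and a job sent to a full server is lost. The state $x$ lists the queue lengths $x(i)$. Let $s(x)$ be the number of busy servers, and let
$$\Lambda(x)=\lambda+\mu s(x)$$
be the total event rate.

The attacker and the defender choose $a,b\in\{0,1\}$. If $(a,b)=(1,0)$, the attacker selects the server for an arriving job. Otherwise the job joins a shortest queue. With $z=(x,a,b)$, the cost rate and the expected one-step cost are
$$\rho(z)=\|x\|_1-c_aa+c_bb,\qquad r(z)=\rho(z)/\Lambda(x),$$
where $c_a,c_b\ge0$. We put $c=c_a+c_b$.

### B. Markov security game

Every arrival, accepted or lost, and every departure starts a new epoch. Let $z_k=(x_k,a_k,b_k)$ describe epoch $k$ and let $\Delta_k$ be its duration. The initial state $x_1$ is fixed and arbitrary.

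Let $\mathcal F_k$ be the history up to and including $z_k$. Given $\mathcal F_k$, the duration $\Delta_k$ is exponential with rate $\Lambda(x_k)$. Independently of its duration, the epoch ends in a departure with probability $p_k=\mu s(x_k)/\Lambda(x_k)$. The actions and the selected server may depend on the past in any way.

For $\gamma\in(0,1)$ and $H=1/(1-\gamma)$, define the return and the action value by
$$U_k=\sum_{j\ge0}\gamma^jr_{k+j},\qquad Q_k=\mathbb E[U_k\mid\mathcal F_k],\qquad\text{where } r_k=r(z_k).$$
For a stationary pair $(\alpha,\beta)$, in which $\alpha$ includes the server selection rule, $Q_k=q_{\alpha,\beta}(z_k)$. Then $Q=(Q_1,\dots,Q_n)^\top$ is the vector evaluated in [1, Theorem 1].

### C. Function approximation

We keep the $d=m+2$ features of [1]:
$$\phi_i(z)=(x(i)+\chi_i(z))^2\quad(i\le m),\qquad \phi_{m+1}(z)=a,\qquad\phi_{m+2}(z)=b.$$
Here $\chi_i(z)\in\{0,1\}$ marks the longest queue if $(a,b)=(1,0)$ and the shortest queue otherwise, with any fixed rule for ties.

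The sample consists of $(z_k,\rho(z_k),\Delta_k,x_{k+1})$ for $k\le n$. Let $\Phi$ be the matrix with rows $\phi(z_k)^\top$, and let $\hat\Pi$ be the orthogonal projection onto its column space. The matrix may be rank deficient. We write $\langle y,y'\rangle_\sigma=y^\top y'/n$ and $\|y\|_\sigma^2=\|y\|_2^2/n$. Let $\nu$ be the minimum of $1$ and the smallest positive eigenvalue of $\Phi^\top\Phi/n$.

## III. Policy Evaluation

Fix $\delta\in(0,1)$ and let $\ell=\log(20n/\delta)$. Let $n_+$ and $n_-$ be the numbers of arrivals and departures in the sample. Put $T=\sum_k\Delta_k$ and $J=\sum_ks(x_k)\Delta_k$. The estimator has three steps.

1. Set $\hat\lambda=n_+/T$. Set $\hat\mu=n_-/J$ if $n_-\ge100\ell$, and $\hat\mu=0$ otherwise.
2. Set $\hat r_k=\rho(z_k)/(\hat\lambda+\hat\mu s(x_k))$ if $n_+\ge100\ell$, and $\hat r_k=0$ otherwise.
3. Compute $\hat G_n=H\hat r_n$ and $\hat G_k=\hat r_k+\gamma\hat G_{k+1}$. Return $\hat Q=\hat\Pi\hat G$.

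This takes $O(nd^2+d^3)$ operations and uses neither the true rates nor the players' strategies. Our bound involves two statistics of the trajectory,
$$N=1+\max_{k\le n}\|x_k\|_1,\qquad B=\Big\lceil\max_{k\le n}\frac{\mu\|x_k\|_1}{\Lambda(x_k)}\Big\rceil\le L\wedge N .$$

**Theorem 1.** *For any strategies, any initial state, and any $n\ge1$, with probability at least $1-\delta$,*
$$
\|Q-\hat Q\|_\sigma^2\le\|Q-\hat\Pi Q\|_\sigma^2+\frac{C}{\lambda^2n}\Big[H^3\Omega^2\,\Gamma+H^2(c+N)^2\ell\Big], \tag{2}
$$
*where*
$$\Omega=c+(H\wedge mL)+(H\wedge m)B,\qquad \Gamma=d\log\big(2N(n\wedge\nu^{-1})\big)+\log(1/\delta).$$
*If the rates are known and we use $\hat r_k=r_k$, the last term in the bracket can be omitted.*

Suppose that $c\le L<\infty$. Then $\Omega\le3L(m\wedge H)$ and $c+N\le3mL$. The sampling term in (2) is therefore at most $C\log(2mLn/\delta)$ times
$$
\mathcal E_n:=\frac{mL^2H^3(m\wedge H)^2+m^2L^2H^2}{\lambda^2n}. \tag{3}
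$$
There are three regimes.

| Regime | Order of $\lambda^2n\,\mathcal E_n$ | Gain over the benchmark $m^3L^2H^3$ |
|---|---|---|
| $m\le H$ | $m^3L^2H^3$ | $1$ |
| $H\le m\le H^3$ | $mL^2H^5$ | $(m/H)^2$ |
| $H^3\le m$ | $m^2L^2H^2$ | $mH$ |

For comparison, the square of the second term of (1) alone is of order $m^3L^6H^6/(\lambda^2n\nu_{\min})$ when $\gamma\ge1/2$. We now prove the theorem.

### A. Decomposition

Define a linear map $\mathcal G$ on $\mathbb R^n$ by $(\mathcal Gy)_k=\sum_{j\ge0}\gamma^jy_{(k+j)\wedge n}$, so that $\hat G=\mathcal G\hat r$. By orthogonality,
$$\|Q-\hat Q\|_\sigma^2=\|Q-\hat\Pi Q\|_\sigma^2+\|\hat\Pi(\hat G-Q)\|_\sigma^2. \tag{4}$$
We split
$$\hat G-Q=(U-Q)+(\mathcal Gr-U)+\mathcal G(\hat r-r). \tag{5}$$
The three terms come from the randomness of the returns, the end of the sample, and the unknown rates. All three are controlled through the following property of the queues.

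**Lemma 1.** *Let $\lambda'>0$, $\mu'\ge0$, $\Lambda'=\lambda'+\mu's$, and $r'=\rho/\Lambda'$. Along every trajectory,*
$$|r'(z_{k+j})-r'(z_k)|\le\frac1{\lambda'}\Big[c+(j\wedge mL)+(j\wedge m)\frac{\mu'\|x_k\|_1}{\Lambda'(x_k)}\Big].$$

*Proof.* The action part of $r'$ lies in $[-c_a/\lambda',c_b/\lambda']$. With $x=x_k$ and $x'=x_{k+j}$, the remaining part changes by
$$\frac{\|x'\|_1-\|x\|_1}{\Lambda'(x')}+\frac{\mu'\|x\|_1}{\Lambda'(x)}\cdot\frac{s(x)-s(x')}{\Lambda'(x')}.$$
In $j$ epochs, $\|x\|_1$ changes by at most $j\wedge mL$ and $s(x)$ by at most $j\wedge m$. ∎

For an integer $B'\ge0$, put $\Omega_j(B')=c+(j\wedge mL)+(j\wedge m)B'$. Then $\Omega=\Omega_H(B)$ and $\Omega_j\le(1+j/H)\Omega_H$. The distribution $(1-\gamma)\gamma^j$ has mean at most $H$ and second moment at most $2H^2$. Jensen's inequality therefore gives
$$
\sum_j\gamma^j\Omega_j\le2H\Omega_H,\qquad
\sum_j\gamma^j\sqrt j\,\Omega_j\le3H^{3/2}\Omega_H,\qquad
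\sum_j\gamma^j\Omega_j^2\le5H\Omega_H^2. \tag{6}
$$

### B. Sampling error of the returns

Let $\varepsilon=U-Q$. Successive returns overlap, so $\varepsilon_k$ is not a martingale difference sequence. We apply Hoeffding's device of averaging over residue classes [12, Section 5] separately at each lag. Related blocking arguments for adaptive regression appear in [14].

Call epoch $k$ *$B'$-light* if $\mu\|x_k\|_1/\Lambda(x_k)\le B'$. Put $\varsigma=3H^{3/2}\Omega_H(B')/\lambda$.

**Lemma 2.** *Let $u_k$ be $\mathcal F_k$-measurable and zero unless epoch $k$ is $B'$-light. Then*
$$\mathbb E\exp\Big(\sum_{k\le n}u_k\varepsilon_k-\frac{\varsigma^2}2\sum_{k\le n}u_k^2\Big)\le1 .$$

*Proof.* Write $\varepsilon_k=\sum_{j\ge1}\gamma^j\xi_{k,j}$, where $\xi_{k,j}=r_{k+j}-\mathbb E[r_{k+j}\mid\mathcal F_k]$. Let
$$\omega_j=\Omega_j(B')/\lambda,\qquad \varsigma_0=\sum_{j\ge1}\gamma^j\sqrt j\,\omega_j\le\varsigma,\qquad t_{k,j}=u_k\varsigma_0\sqrt j/\omega_j .$$
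At a light epoch, Lemma 1 confines $r_{k+j}$ to an $\mathcal F_k$-measurable interval of length $2\omega_j$. Hoeffding's lemma gives
$$\mathbb E\big[\exp(t_{k,j}\xi_{k,j}-t_{k,j}^2\omega_j^2/2)\mid\mathcal F_k\big]\le1 .$$
For a residue class $I\subseteq\{1,\dots,n\}$ modulo $j$, possibly empty, let $X_{j,I}$ be the sum of these exponents over $k\in I$. Since $\xi_{k,j}$ is $\mathcal F_{k+j}$-measurable, successive conditioning gives $\mathbb Ee^{X_{j,I}}\le1$.

Give the pair $(j,I)$ the weight $\gamma^j\omega_j/(\varsigma_0\sqrt j)$. There are $j$ classes at lag $j$, so the weights sum to one. The weighted average of the $X_{j,I}$ equals $\sum_ku_k\varepsilon_k-\frac12\varsigma_0^2\sum_ku_k^2$. The claim follows by convexity of the exponential. ∎

The next lemma uses the method of mixtures [13], [17]. For arbitrary real features, a useful bound free of the conditioning of $\Phi$ is impossible when $d>1$ [15]. We avoid this obstacle because the queuing features are integers.

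**Lemma 3.** *With probability at least $1-\delta/2$, we have $\|\hat\Pi\varepsilon\|_2^2\lesssim H^3\Omega^2\Gamma/\lambda^2$.*

*Proof.* Let $\psi_k\in\mathbb R^d$ be $\mathcal F_k$-measurable and zero unless epoch $k$ is $B'$-light. Put $S=\sum_k\psi_k\varepsilon_k$ and $V=\sum_k\psi_k\psi_k^\top$. Apply Lemma 2 with $u_k=\theta^\top\psi_k/\varsigma$ and integrate over $\theta\sim\mathcal N(0,I_d)$. This yields
$$\mathbb E\Big[\det(I+V)^{-1/2}\exp\big(S^\top(I+V)^{-1}S/(2\varsigma^2)\big)\Big]\le1 .$$
By Markov's inequality, with probability at least $1-\delta'$,
$$S^\top(I+V)^{-1}S\le\varsigma^2\big[\log\det(I+V)+2\log(1/\delta')\big]. \tag{7}$$

We use the following choices of $\psi_k$, indexed by $i\ge-1$. Each is multiplied by the indicator that epoch $k$ is $B'$-light.

- For $i\ge0$, take $\psi_k=(2^i/n)^{1/2}\phi(z_k)$.
- For $i=-1$, let $\tau_1<\tau_2<\cdots$ be the epochs at which the span of the observed feature vectors grows. Take $\psi_k$ to be the coordinate vector of $\phi(z_k)$ in the basis $\{\phi(z_{\tau_l}):\tau_l\le k\}$, padded with zeros.

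Take a union bound in (7) over all $B'$ and $i$, with $\delta'=\delta/[6(B'+1)^2(i+2)^2]$. The total failure probability is below $\delta/2$.

On the resulting event, choose $B'=B$, so that all $n$ epochs are light. For every $i$, the matrix with rows $\psi_k^\top$ has the same column space as $\Phi$. If the positive eigenvalues of $V$ are at least one, then
$$\|\hat\Pi\varepsilon\|_2^2=S^\top V^+S\le2S^\top(I+V)^{-1}S. \tag{8}$$

If $\nu^{-1}\le n$, take the least $i\ge0$ with $2^i\nu\ge1$. Then (8) applies. Since $\|\phi(z_k)\|_2^2\le dN^4$, we have $\log\det(I+V)\le d\log(1+2N^4/\nu)$.

If $\nu^{-1}>n$, take $i=-1$. Let $p$ be the rank of $\Phi$, let $E$ be the $p\times d$ matrix of basis rows, and let $V_p$ be the leading $p\times p$ block of $V$. The other entries of $V$ vanish. The vectors $\psi_{\tau_l}$ are the standard unit vectors, so $V_p\succeq I$ and (8) applies.

Since $\Phi^\top\Phi=E^\top V_pE$, the product of its positive eigenvalues is $\det V_p\cdot\det(EE^\top)$. The second factor is a positive integer. Hence
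$$\det(I+V)\le2^p\det V_p\le\big(2\operatorname{tr}(\Phi^\top\Phi)/p\big)^p\le(2enN^4)^d .$$

In both cases $\log\det(I+V)+\log(1/\delta')\lesssim\Gamma$, because $B\le N$. ∎

### C. Sampling error of the rates

**Lemma 4.** *With probability at least $1-\delta/2$,*
$$\|\hat r-r\|_2^2\lesssim(c+N)^2\ell/\lambda^2 ,$$
*and either $\hat r=0$, or $\hat\lambda\ge\lambda/2$ and $\hat\mu\le2\mu$.*

*Proof.* By the random time change representation [18, Chapter 6], $n_+$ and $n_-$ are unit-rate Poisson processes evaluated at $\lambda T$ and $\mu J$. The standard gamma tail bound places the $j$th point of such a process within $\sqrt{2j\ell}+\ell$ of $j$, except with probability $2e^{-\ell}$. We require this for both processes and all $j\le n+1$.

If $n_+\ge100\ell$, then $\lambda T$ lies between points $n_+$ and $n_++1$, so $|\lambda T-n_+|\le2\sqrt{n_+\ell}\le n_+/5$. Thus
$$|\hat\lambda/\lambda-1|\le2.5\sqrt{\ell/n_+}\le1/4. \tag{9}$$
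The same holds for $\hat\mu/\mu$ with $n_-$ when $n_-\ge100\ell$. This proves the second claim.

Let $I_k$ indicate a departure at the end of epoch $k$. The process $\exp\sum_{j\le k}[(1-e^{-1})p_j-I_j]$ is a supermartingale, and so is its analogue for arrivals. Except with probability $2e^{-\ell}$,
$$\sum_kp_k\le2(n_-+\ell),\qquad\sum_k(1-p_k)\le2(n_++\ell). \tag{10}$$
The total failure probability is at most $(4n+6)e^{-\ell}\le\delta/2$.

Put $w_k=1/\Lambda(x_k)=(1-p_k)/\lambda$, and note that $|\rho(z_k)|\le c+N$. If $n_+<100\ell$, then $\hat r=0$ and (10) gives $\sum_kw_k^2\le202\ell/\lambda^2$, as required.

Otherwise $\hat w_k=1/(\hat\lambda+\hat\mu s(x_k))\le2/\lambda$, and
$$w_k-\hat w_k=\hat w_k\big[(1-p_k)(\hat\lambda/\lambda-1)+p_k(\hat\mu/\mu-1)\big].$$
By convexity,
$$\sum_k(w_k-\hat w_k)^2\le\frac4{\lambda^2}\Big[(\hat\lambda/\lambda-1)^2\sum_k(1-p_k)+(\hat\mu/\mu-1)^2\sum_kp_k\Big].$$
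The first term in the bracket is $O(\ell)$ by (9) and (10), and so is the second when $n_-\ge100\ell$. When $n_-<100\ell$, the second term equals $\sum_kp_k\le202\ell$. ∎

*Proof of Theorem 1.* Work on the events of Lemmas 3 and 4. Lemma 3 handles the first term in (5). For the second, Lemma 1 and (6) give
$$|(\mathcal Gr-U)_k|=\gamma^{n-k}\Big|\sum_{j\ge1}\gamma^j(r_n-r_{n+j})\Big|\le2\gamma^{n-k}H\Omega/\lambda .$$
Hence $\|\mathcal Gr-U\|_2\le2H^{3/2}\Omega/\lambda$.

For the third term, let $e=\hat r-r$. Then
$$(\mathcal Ge)_k=\sum_{j=0}^{n-k}\gamma^je_{k+j}+\gamma^{n-k+1}He_n .$$
The vector formed by the first sum has Euclidean norm at most $H\|e\|_2$. Unless $\hat r=0$, Lemma 4 gives $\hat\mu/(\hat\lambda+\hat\mu s)\le4\mu/\Lambda$. Applying Lemma 1 to the true and the estimated rates, we get in either case
$$|e_n|\le|e_k|+9\,\Omega_{n-k}(B)/\lambda .$$
By (6),
$$\|\mathcal Ge\|_2\le2H\|e\|_2+9\sqrt5\,H^{3/2}\Omega/\lambda .$$
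Substituting the three bounds and Lemma 4 into (4) proves (2). With known rates, $e=0$. ∎

## IV. Optimality of the Evaluation Error

In this section, we show that both terms of (3) are necessary, even for stationary players.

**Theorem 2.** *There are absolute constants $C_0,c_0>0$ such that the following holds. Suppose that*
$$m\ge C_0,\qquad\gamma\ge\tfrac12,\qquad \tfrac12m\mu\le\lambda\le m\mu,\qquad C_0H(m^2H+c)\le L<\infty .$$
*Let $\mathcal P$ consist of the games started from the empty state, with any stationary strategy pair and with rates $(t\lambda,t\mu)$ for some $t\in[\frac12,2]$. Every sequence of estimators $\hat Q$ with values in the column space of $\Phi$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P}\ \mathbb P\Big(\|Q-\hat Q\|_\sigma^2\ge\|Q-\hat\Pi Q\|_\sigma^2+c_0\,\mathcal E_n\Big)\ge\frac1{12}.$$
*If the rates are known, the same holds with only the first term of (3).*

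Throughout the proof, hidden constants do not depend on $C_0$, which is taken sufficiently large.

### A. A hard attacker

Let $M=\lfloor m/16\rfloor$. Then $\lambda/32\le M\mu\le\lambda/8$ and $\lambda\le\Lambda\le3\lambda$. Designate $2M$ servers as *carriers*, labeled $\pm1,\dots,\pm M$, another $M$ as *switches*, and one as the *sink*. The remaining servers stay empty. Let $y$ be the number of busy switches, and define
$$Y=\sum_{i=1}^M\big(x(i)-x(-i)\big),\qquad K=\lceil60\sqrt H\rceil,\qquad f(Y)=\frac{\operatorname{dist}(Y,2K\mathbb Z)}{20K}\in\big[0,\tfrac1{20}\big].$$

The defender never defends, and the attacker always attacks. The attacker routes at rate $\mu$ to each carrier and at rate $\mu f(Y)$ to each idle switch. The remaining traffic, of rate at least $5\lambda/8\ge2\mu$, goes to the sink. Dividing these rates by $\lambda$ gives a stationary selection rule.

The chain is finite and irreducible on the states reachable from $0$. Let $P$ be its transition matrix between epochs, $\pi$ the stationary law of $P$, and $v=r+\gamma Pv$ its value function. The actions are constant, so $Q_k=v(x_k)$.

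Let $\bar\pi$ be the stationary law in continuous time. Since $\pi\propto\Lambda\bar\pi$, we have $\frac13\le\pi/\bar\pi\le3$. Under $\bar\pi$:

- the carriers are independent and uniform on $\{0,\dots,L\}$;
- each switch is busy with probability at most $1/20$, by flow balance;
- each sink level is at least twice as likely as the level below it, again by flow balance.

Put $g_j(x)=(x(j)^2-x(-j)^2)/L^2\in[-1,1]$ and $g=(g_1,\dots,g_M)^\top$. Under $\bar\pi$, the $g_j$ are independent and centered. Hence
$$\mathbb E_\pi[gg^\top]\preceq3I. \tag{11}$$

Let $h=\lceil H\log(mL)\rceil$, and let $\mathcal X$ be the set of states such that

1. every carrier has length in $[h+1,L-h-1]$ and the sink has length at least $h+1$;
2. $\operatorname{dist}(Y,K\mathbb Z)\ge K/4$;
3. $y\le M/2$;
4. $\|g(x)\|_2^2\ge M/10$.

We estimate these events under $\bar\pi$. Condition 1 fails with probability at most $4M(h+1)/L+2^{h+1-L}\le0.05$, since $L\ge C_0m^2H^2$. Given all carriers but one, $Y$ is uniform on $L+1$ consecutive integers, so condition 2 holds with probability at least $0.45$. Condition 3 fails with probability at most $0.1$ by Markov's inequality. Finally, $\mathbb E_{\bar\pi}g_j^2\to8/45$ as $L\to\infty$, so condition 4 fails with probability at most $0.05$ by Chebyshev's inequality. Using also $g_j^2\le(x(j)+x(-j))/L$, we obtain
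$$\pi(\mathcal X)\ge1/12,\qquad\|x\|_1\ge ML/10\ \text{ on }\mathcal X. \tag{12}$$

### B. Effect of one routing decision

While the sink is busy and no carrier is empty or full, the event rate is $\bar\Lambda(y)=\lambda+\mu(2M+1+y)$. The pair $(Y,y)$ then follows a generator $\mathcal L$ with these rates:

- $Y\to Y\pm1$ at rate $2M\mu$ each;
- $y\to y+1$ at rate $\mu f(Y)(M-y)$;
- $y\to y-1$ at rate $\mu y$.

For the chain on $\mathbb Z\times\{0,\dots,M\}$ with transition operator $I+\mathcal L/\bar\Lambda$, let $u(Y,y)=\mathbb E\sum_{j\ge0}\gamma^j/\bar\Lambda(y_j)$. This function is periodic in $Y$. With $\kappa=1/(\gamma H)\in[1/H,2/H]$, it satisfies
$$(\kappa\bar\Lambda-\mathcal L)u=1/\gamma,\qquad H/(3\lambda)\le u\le H/\lambda. \tag{13}$$

**Lemma 5.** *Let $D(Y,y)=u(Y-1,y)-u(Y+1,y)$. Under conditions 2 and 3,*
$$|D(Y,y)|\gtrsim\frac{\sqrt H\,(m\wedge H)}{\lambda m}.$$

*Proof.* Put $\zeta=\kappa\lambda$. Then $\zeta\le\kappa\bar\Lambda\le3\zeta$ and $H/64\le M\mu/\zeta\le H/8$.

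First let $W(Y,y)=u(Y,y)-u(Y,y+1)$ for $y<M$. Subtracting (13) at $y+1$ from (13) at $y$ gives
$$\big(\kappa\bar\Lambda+\mu(1+f)-\mathcal L'\big)W=\kappa\mu\,u(Y,y+1),$$
where $\mathcal L'$ is $\mathcal L$ with $M-y$ replaced by $M-1-y$. The right side lies in $[\mu/(3\lambda),2\mu/\lambda]$. The zeroth-order coefficient lies in $[\zeta+\mu,3(\zeta+\mu)]$. Evaluating at a minimum and at a maximum of $W$ gives
$$\frac{W_*}9\le W\le2W_*,\qquad W_*:=\frac{\mu}{\lambda(\zeta+\mu)}\ge\frac{m\wedge H}{3\lambda m}. \tag{14}$$

Next, subtracting (13) at $Y+1$ from (13) at $Y-1$ gives
$$(\kappa\bar\Lambda-\mathcal L'')D=\mu(M-y)\big[f(Y+1)-f(Y-1)\big]W(Y+1,y)=:R(Y,y),$$
where $\mathcal L''$ is $\mathcal L$ with $f(Y)$ replaced by $f(Y-1)$, and $R(Y,M)=0$. By the Feynman–Kac formula for the process generated by $\mathcal L''$,
$$D(Y,y)=\mathbb E\int_0^\infty\exp\Big(-\kappa\int_0^t\bar\Lambda(y_{t'})\,dt'\Big)R(Y_t,y_t)\,dt .$$

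Let $\tau$ be the first time that $Y_t\in K\mathbb Z$. Before $\tau$, the difference $f(Y_t+1)-f(Y_t-1)$ has a constant sign and modulus $1/(10K)$. Its modulus never exceeds this value. Kolmogorov's inequality gives $\mathbb P(\tau\le t)\le64M\mu t/K^2$. Also $\frac d{dt}\mathbb Ey_t\le\mu(M/20-\mathbb Ey_t)$, so $\mathbb Ey_t\le M/2$. Splitting the integral at $\tau$ and using (14),
$$
\begin{aligned}
|D|&\ge\frac{\mu MW_*}{10K}\int_0^\infty\Big[\frac{e^{-3\zeta t}}9\Big(\frac12-\mathbb P(\tau\le t)\Big)-2e^{-\zeta t}\,\mathbb P(\tau\le t)\Big]dt\\
&\ge\frac{\mu MW_*}{10K\zeta}\Big[\frac1{54}-\frac{24H}{K^2}\Big].
\end{aligned}
$$
The last bracket is at least $1/108$. Hence $|D|\gtrsim HW_*/K$, which proves the claim. ∎

Let $e_i$ be the unit vector of server $i$, and let $\eta(x)=\mathbb I\{x\in\mathcal X\}\operatorname{sign}D(Y,y)$.

**Lemma 6.** *For $x\in\mathcal X$ and $1\le i\le M$,*
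$$\eta(x)\big[v(x+e_{-i})-v(x+e_i)\big]\gtrsim G:=L\sqrt H\,(m\wedge H)/\lambda .$$

*Proof.* The backlog changes by at most $j$ in $j$ epochs. So for any starting state $x_0$,
$$\Big|v(x_0)-\|x_0\|_1\,\mathbb E\sum_{j\ge0}\frac{\gamma^j}{\Lambda(x_j)}\Big|\le\frac{H(H+c)}\lambda. \tag{15}$$
Take $x_0=x+e_{\pm i}$. By condition 1, the first $h$ terms of the expectation agree with those of $u(Y\pm1,y)$. The two tails differ by at most $\gamma^hH/\lambda$, and $\gamma^h\|x_0\|_1\le1$. Therefore
$$\big|v(x+e_{-i})-v(x+e_i)-(\|x\|_1+1)D(Y,y)\big|\le2H(2H+c)/\lambda .$$
By (12) and Lemma 5, $(\|x\|_1+1)|D|\gtrsim G$. The right side is at most $2G/C_0$ by the assumption on $L$. ∎

### C. Reduction to parameter estimation

We use the Hájek–Le Cam local asymptotic minimax theorem [16, Theorem 3.11.5] in the following form. Suppose that the experiments $(\mathbb P_{n,\vartheta})_{\vartheta\in\mathbb R^p}$ are locally asymptotically normal with identity information. Then, for every matrix $A$, every $t>0$, and all statistics $T_n$,
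$$\sup_{F\text{ finite}}\liminf_{n}\max_{\vartheta\in F}\mathbb P_{n,\vartheta}\big(\|T_n-A\vartheta\|_2^2>t\big)\ge\mathbb P\big(\|AZ\|_2^2>t\big),\qquad Z\sim\mathcal N(0,I_p). \tag{16}$$

**Lemma 7.** *Consider a smooth family of games in $\mathcal P$, indexed by $\theta\in\mathbb R^p$ near $0$. Suppose that $\theta=0$ is the game above, and that the actions and the possible transitions do not depend on $\theta$. Suppose also that the stationary Fisher information per epoch satisfies $\mathcal I\preceq I_p$ at $0$.*

*Let $\tilde g_1,\dots,\tilde g_p$ be linear combinations of the features with $\mathbb E_\pi[\tilde g\tilde g^\top]\preceq7I$. Put $A_{jl}=\mathbb E_\pi[\tilde g_j\,\partial_lv_\theta]$ at $\theta=0$, and suppose $A\neq0$. Then every estimator as in Theorem 2 satisfies*
$$\liminf_n\ \sup_\theta\ \mathbb P_\theta\Big(\|\hat Q-\hat\Pi Q\|_\sigma^2\ge\frac{\|A\|_F^2}{20n}\Big)\ge\frac1{12}.$$

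*Proof.* The chain is finite and irreducible. A second-order expansion of the log-likelihood, the martingale central limit theorem, and the ergodic theorem give local asymptotic normality at $\theta=\vartheta/\sqrt n$. Give the estimator $n$ additional independent observations from $\mathcal N((I-\mathcal I)^{1/2}\theta,I)$. It may ignore them, and they make the information equal to $I_p$.

Identify functions of the state with their vectors of sampled values. Define the statistic $T_n=\sqrt n\,(\langle\tilde g_j,\hat Q-v\rangle_\sigma)_{j\le p}$, where $v$ is the value at $\theta=0$. Fix $\vartheta$. By the ergodic theorem and contiguity,
$$\sqrt n\,\big(\langle\tilde g_j,v_\theta-v\rangle_\sigma\big)_{j\le p}\to A\vartheta$$
in probability. Moreover, the empirical Gram matrix of $\tilde g$ is at most $8I$ with probability tending to one. Since $\hat\Pi\tilde g_j=\tilde g_j$, on this event
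$$\sqrt{8n}\,\|\hat Q-\hat\Pi Q\|_\sigma\ge\|T_n-A\vartheta\|_2-o_{\mathbb P}(1).$$

Apply (16) with $t=\|A\|_F^2/2$. We have $\mathbb E\|AZ\|_2^2=\|A\|_F^2$ and $\mathbb E\|AZ\|_2^4\le3\|A\|_F^4$. The Paley–Zygmund inequality bounds the right side of (16) below by $1/12$. ∎

*Proof of Theorem 2.* By orthogonality, the excess squared error equals $\|\hat Q-\hat\Pi Q\|_\sigma^2$. We apply Lemma 7 to one family for each term of (3).

*Unknown attacker.* For small $\theta\in\mathbb R^M$, route to each carrier $-i$ at rate $\mu(1+\eta\,\theta^\top g)$ and to each carrier $i$ at rate $\mu(1-\eta\,\theta^\top g)$. All other rates are unchanged, and so are $\lambda$, $\mu$, and $r$. By (11),
$$\mathcal I=\mathbb E_\pi\big[(2M\mu/\Lambda)\,\eta^2gg^\top\big]\preceq\tfrac34I .$$
Take $\tilde g_j=(\phi_j-\phi_{-j})/L^2$. Then $|\tilde g_j-g_j|\le3/L$, so $\mathbb E_\pi[\tilde g\tilde g^\top]\preceq(6+18M/L^2)I\preceq7I$.

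Differentiating $v_\theta=r+\gamma P_\theta v_\theta$ at zero gives
$$\partial_jv_\theta=\sum_{t\ge0}\gamma^{t+1}P^t(g_jF),\qquad F(x)=\frac{\mu\,\eta(x)}{\Lambda(x)}\sum_{i=1}^M\big[v(x+e_{-i})-v(x+e_i)\big],$$
where $F=0$ outside $\mathcal X$. Lemma 6 and (12) give $F\ge0$ and $\mathbb E_\pi F\gtrsim G$.

One epoch changes $g_j$ by at most $2/L$. Hence, whenever $x_t\in\mathcal X$,
$$\tilde g(x_0)^\top g(x_t)\ge\|g(x_t)\|_2^2-\frac{M(2t+3)}L\ge M\Big(\frac1{10}-\frac{2t+3}L\Big).$$
Starting from $x_0\sim\pi$ and using stationarity,
$$\operatorname{tr}A=\sum_{t\ge0}\gamma^{t+1}\,\mathbb E\big[\tilde g(x_0)^\top g(x_t)F(x_t)\big]\ge\gamma MH\Big(\frac1{10}-\frac{5H}L\Big)\mathbb E_\pi F\gtrsim MHG .$$
Therefore
$$\|A\|_F^2\ge(\operatorname{tr}A)^2/M\gtrsim mL^2H^3(m\wedge H)^2/\lambda^2 .$$

*Unknown time scale.* Keep the routing probabilities of the base game and use the rates $(\lambda,\mu)/(1+\theta)$ for small $\theta\in\mathbb R$. The matrix $P$ is unchanged, $v_\theta=(1+\theta)v$, and $\mathcal I=1$. Take
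$$\tilde g=\frac1{2ML^2}\sum_{i=1}^M(\phi_i+\phi_{-i})\in[0,2].$$
On $\mathcal X$ we have $\tilde g\ge\|g\|_2^2/(2M)\ge1/20$. By (12) and (15),
$$A=\mathbb E_\pi[\tilde gv]\ge\frac1{240}\cdot\frac{ML}{10}\cdot\frac H{3\lambda}-\frac{2H(H+c)}\lambda\gtrsim\frac{mLH}\lambda .$$

Choosing the family with the larger value of $\|A\|_F^2$ completes the proof. ∎

### D. Discussion

The hard attacker keeps many queues long, using the freedom to select a server that is granted in [1]. In the variant studied in [3], a successful attack always sends the job to a longest queue. Theorem 1 adapts to this restriction through $N$ and $B$, with no change to the estimator.

**Corollary 1.** *Suppose that successful attacks send the job to a longest queue. Let $m\ge2$, $x_1=0$, and $\varrho:=\lambda/((m-1)\mu)\in[0.5,0.99]$. If $H+m(c+\ell)\le L<\infty$, then with probability at least $1-2\delta$,*
$$\|Q-\hat Q\|_\sigma^2\le\|Q-\hat\Pi Q\|_\sigma^2+C\log(2nL/\delta)\,\mathcal E_n/m^2 .$$

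*Proof.* Let $\Psi(x)$ be the sum of $\varrho^{-x(i)}$ over all servers except one longest queue. A successful attack leaves $\Psi$ unchanged. Any other arrival raises it by at most $(\varrho^{-1}-1)\Psi/(m-1)$. Departures lower it at an expected rate of at least $\mu(1-\varrho)(\Psi-(m-1))$. The expected increase per epoch is therefore at most $\mu(1-\varrho)(m-1)/\lambda\le1$.

Thus $\Psi(x_k)+n-k$ is a nonnegative supermartingale for $k\le n$. With probability at least $1-\delta$, we have $\max_{k\le n}\Psi(x_k)\le(m-1+n)/\delta$. Jensen's inequality then gives $\|x_k\|_1\le L+100m\ell$.

It follows that $N\lesssim L$, $B\le1+\mu N/\lambda\lesssim L/m$, and $\Omega\lesssim(m\wedge H)L/m$. Substitute these bounds into (2). ∎

Since Theorem 1 permits history-dependent play, it also applies to a batch collected while the defender explores and the attacker learns. Its target is the value of the strategies that generate the data, as in the statement of [1, Theorem 1]. This is the defender's worst-case value when the attacker plays a best response. We make no claim about the worst-case value when the data come from another attacker.

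## V. Conclusion and future work

We have bounded the evaluation error in the parallel-queue security game with coefficient one on the projection error and a sampling error that vanishes as $n$ grows. For large buffers and loads between one half and one, the excess squared error has the optimal order (3), up to logarithms. Its two terms are the costs of not knowing the attacker and of not knowing the traffic rates.

The lower bound is asymptotic in $n$. It does not cover small buffers, dominant action costs, or attackers restricted to the longest queue. Sharp rates in those cases remain open, as does the necessity of the logarithmic factors.

## References

[1] Y. Zhan and L. Jin, "Minimax least-square policy iteration for cost-aware defense of traffic routing against unknown threats," arXiv:2404.05008, 2024.

[2] Q. Xie, J. Wang, and L. Jin, "Cost-aware defense for parallel server systems against reliability and security failures," *Automatica*, vol. 160, 111467, 2024.

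[3] Y. Zhan and L. Jin, "Learning-based cost-aware defense of parallel server systems against malicious attacks," arXiv:2507.12975, 2025.

[4] A. Lazaric, M. Ghavamzadeh, and R. Munos, "Finite-sample analysis of least-squares policy iteration," *Journal of Machine Learning Research*, vol. 13, pp. 3041–3074, 2012.

[5] M. Tagorti and B. Scherrer, "Rate of convergence and error bounds for LSTD(λ)," arXiv:1405.3229, 2014.

[6] W. Mou, A. Pananjady, M. J. Wainwright, and P. L. Bartlett, "Optimal and instance-dependent guarantees for Markovian linear stochastic approximation," arXiv:2112.12770, 2021.

[7] Y. Duan and M. J. Wainwright, "Policy evaluation from a single path: Multi-step methods, mixing and mis-specification," arXiv:2211.03899, 2022.

[8] P. Amortila, A. Huang, A. Krishnamurthy, and N. Jiang, "A unifying view of coverage in linear off-policy evaluation," arXiv:2601.19030, 2026.

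[9] J. Forster and M. K. Warmuth, "Relative loss bounds for temporal-difference learning," *Machine Learning*, vol. 51, 2003.

[10] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, vol. 91, 2013.

[11] J. A. Boyan, "Technical update: Least-squares temporal difference learning," *Machine Learning*, vol. 49, 2002.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[13] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Advances in Neural Information Processing Systems*, vol. 24, 2011.

[14] B. Abélès, E. Clerico, H. Flynn, and G. Neu, "Linear bandits with non-i.i.d. noise," arXiv:2505.20017, 2025.

[15] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.

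[16] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws," *Annals of Probability*, vol. 32, 2004.

[18] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.
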